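# Critical Smoothness for Generic Well-Posedness of Equilibrium Problems on Compact Subsets of $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

We ask whether a generic solvable equilibrium problem on a compact set $X\subset\mathbb R^n$ with at least two points is well-posed when the bifunctions and their topology are of class $C^r$ (little Hölder for fractional $r$). For $1\le r<2$, this holds if and only if $X$ has at most one vertex. For $r\ge2$, it fails on all planar sets and on $C^{1,1}$ manifolds. However, it holds for every $1\le r\le\infty$ on a typical slightly rougher closed manifold of dimension at least two. Every real number greater than $2$ is the exact threshold for some compact subset of $\mathbb R^3$.

## 1. Introduction

Equilibrium problems provide a common framework for minimization, variational inequalities and games; see [1], and [2] for their well-posedness.

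Let $X\subset\mathbb R^n$ be a compact set with at least two points, and let $f$ be a continuous bifunction with $f(x,x)=0$. We are concerned with the problem

$$\text{find } x\in X \text{ such that } f(x,y)\ge0\quad\forall y\in X. \tag{P}$$

Zaslavski [3] proved that a generic continuous problem having arbitrarily good approximate solutions is well-posed. His theorem covers a large class of complete metric spaces, including every connected $X$, and requires no convexity or monotonicity. Its proof replaces $f$ by $-|x-y|$ near most of the diagonal. This perturbation is uniformly small, but it is not differentiable. We ask how much smoothness the theorem can tolerate.

For $1\le r\le\infty$, let $\mathcal A_0^r$ be the closure in $C^r_{\rm loc}(\mathbb R^n\times\mathbb R^n)$ of the smooth ($C^\infty$) functions vanishing on the diagonal. Hölder norms are used for fractional $r$. This is a separable Fréchet space. It contains all $C^s_{\rm loc}$ functions vanishing on the diagonal when $s>r$, and also when $s=r$ is an integer or $\infty$.

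Let $S(f)$ be the solution set of (P), and put

$$\mathcal A^r(X)=\{f\in\mathcal A_0^r:S(f)\neq\emptyset\}. \tag{1.1}$$

By compactness, this set is closed, and solvability is equivalent to the approximate solvability assumed in [3]. Following [3], we call $f$ *well-posed* if

(i) $S(f)$ consists of one point $x_f$;

(ii) $x_k\to x_f$ whenever $x_k\in X$, $f_k\to f$ uniformly on $X\times X$, and $\inf_{y\in X}f_k(x_k,y)\to0$.

We study the following property of $X$.

(W$_r$) The well-posed problems contain a countable intersection of open dense subsets of $\mathcal A^r(X)$.

Write $B(p,\delta)$ for the closed ball. A point $p\in X$ is a *vertex* if there are $v\in\mathbb R^n$ and $\delta>0$ such that

$$\langle v,y-p\rangle\ge|y-p|\quad\forall y\in X\cap B(p,\delta). \tag{1.2}$$

**Theorem 1.1.** *Let $1\le r<2$. Then $X$ has* (W$_r$) *if and only if it has at most one vertex.*

Thus the theorem of [3] remains true for $C^1$ problems on a disc, but not on a square.

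**Theorem 1.2.** *Let $2\le r\le\infty$. Then* (W$_r$) *fails in each of the following cases:*

(i) *$n\le2$;*

(ii) *a nonempty relatively open subset of $X$ is a $C^{1,1}$ submanifold of positive dimension;*

(iii) *a nonempty relatively open subset of $X$ is a one-dimensional $C^1$ submanifold.*

These two theorems settle the question for planar sets. They also show that a closed $C^{1,1}$ submanifold of positive dimension has (W$_r$) exactly when $r<2$. In general, however, two derivatives are not an obstruction.

**Theorem 1.3.** *Let $M$ be a closed smooth manifold of dimension $m\ge2$ which embeds in $\mathbb R^n$. Let $\mathcal E$ be the open set of embeddings in the Fréchet space $\bigcap_{s<2}C^s(M,\mathbb R^n)$. For all $e$ in a dense $G_\delta$ subset of $\mathcal E$, the set $e(M)$ has* (W$_r$) *for every $1\le r\le\infty$.*

By Theorem 1.2, the dimension cannot be lowered to one, and the regularity cannot be raised to $C^{1,1}$.

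**Theorem 1.4.** *For each real $\sigma>2$, there is a compact set $X\subset\mathbb R^3$ which has* (W$_r$) *exactly when $1\le r<\sigma$.*

We will see that (W$_s$) implies (W$_r$) for $r<s$, and that the property does not depend on the ambient dimension. Define the *critical smoothness* of $X$ as the supremum of those $r$ for which (W$_r$) holds, or as $1$ if there are none. The theorems show that its possible values on compact subsets of $\mathbb R^n$ are exactly

$$\{1\}\ \text{ for } n=1,\qquad \{1,2\}\ \text{ for } n=2,\qquad \{1\}\cup[2,\infty]\ \text{ for } n\ge3. \tag{1.3}$$

For $r\ge2$ and $n\ge3$, we do not obtain a geometric description of all sets with (W$_r$).

The closest earlier result is [3]. Generic uniqueness for monotone equilibrium problems is proved in [4], and generic well-posedness of sup-inf problems is studied in [5]. For minimization there is no threshold of the above kind, since adding $\epsilon|x-x_0|^2$ isolates a minimizer $x_0$; see [6, 7] for general principles.

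The difference between two and three dimensions rests on a classical idea from consumer theory. A nonvanishing one-form in the plane is integrable, whereas a nonintegrable form admits closed paths of improvement, known as Ville cycles [8, 9].

Throughout, we write $F(x)=\nabla_yf(x,y)|_{y=x}$. Adding $\langle G(x),y-x\rangle$ to $f$ adds the vector field $G$ to $F$.

## 2. An auxiliary localization result

Every cluster point of a sequence $x_k$ as in condition (ii) of well-posedness belongs to $S(f)$. Hence uniqueness implies well-posedness, and $S$ is upper semicontinuous.

For a compact set $D\subset X$, consider the closed set

$$\mathcal S(D)=\{f\in\mathcal A^r_0:S(f)\cap D\ne\emptyset\}. \tag{2.1}$$

Call $p\in X$ *$r$-persistent* if $\mathcal S(X\cap B(p,\delta))$ has nonempty interior in $\mathcal A_0^r$ for every $\delta>0$. The next proof uses gluing in the first variable, as does [3, Lemma 3.1].

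**Lemma 2.1.** *The set $X$ has* (W$_r$) *if and only if it has at most one $r$-persistent point. In particular,* (W$_r$) *holds if the unsolvable problems are dense in $\mathcal A_0^r$.*

*Proof.* Suppose that there are two persistent points. Choose disjoint closed balls $B_1,B_2$ around them, and $f_i$ in the interior of $\mathcal S(X\cap B_i)$. Let $\theta$ be smooth, equal to $1$ on $B_1$ and to $0$ on $B_2$. Put $f=\theta(x)f_1+(1-\theta(x))f_2$. Then

$$(f+g)(x,\cdot)=(f_i+g)(x,\cdot)\quad\forall x\in B_i. \tag{2.2}$$

For all $g$ near $0$, the problem $f+g$ therefore has a solution in each ball. Thus (W$_r$) fails.

Now suppose that there is at most one persistent point. It suffices to prove that the relatively open sets

$$\mathcal F_k=\{f\in\mathcal A^r(X):\operatorname{diam}S(f)<1/k\} \tag{2.3}$$

are dense. Let $f\in\mathcal A^r(X)$. Choose $x_0\in S(f)$, taking the persistent point if $S(f)$ contains one. Let $U$ be the open ball of radius $1/(3k)$ around $x_0$.

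The compact set $S(f)\setminus U$ has a compact neighborhood $D$ in $X$ containing neither $x_0$ nor a persistent point. By compactness, $\mathcal S(D)$ is contained in a finite union of nowhere dense sets. Hence there are $g_j\to0$ with $f+g_j\notin\mathcal S(D)$.

Take a smooth $\theta$ with $\theta(x_0)=0$ and $\theta=1$ on $D$, and put $f_j=f+\theta(x)g_j$. Then $f_j\to f$, $x_0\in S(f_j)$, and $S(f_j)\cap D=\emptyset$. Upper semicontinuity gives $S(f_j)\subset U\cup D$ for large $j$. For these $j$, we have $f_j\in\mathcal F_k$. □

For $r<s$, the inclusion $\mathcal A_0^s\subset\mathcal A_0^r$ is continuous and has dense range. An $r$-persistent point is therefore $s$-persistent, and

$$(\mathrm W_s)\Longrightarrow(\mathrm W_r),\qquad r<s. \tag{2.4}$$

If $X\subset\mathbb R^k\subset\mathbb R^n$, restriction to $\mathbb R^k\times\mathbb R^k$ is a continuous linear surjection between the corresponding Fréchet spaces, and so is open. Thus persistence and (W$_r$) do not depend on the ambient dimension.

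## 3. Two perturbation lemmas

The first lemma constructs a well with a circular bottom, along which the skew part of a matrix prevents equilibrium.

**Lemma 3.1.** *Let $m\ge2$. Let $A$ be an invertible nonsymmetric $m\times m$ matrix, and let $H$ be a symmetric one. There is a compactly supported $h\in C^2(\mathbb R^m)$ for which no $\xi\in\mathbb R^m$ satisfies both*

$$A\xi+\nabla h(\xi)=0,\qquad H+D^2h(\xi)\succeq0. \tag{3.1}$$

*Proof.* We may assume that $A_{21}\ne A_{12}$. Put

$$q(\xi)=(\xi_1^2+\xi_2^2-1)^2+\xi_3^2+\dots+\xi_m^2. \tag{3.2}$$

The critical set of $q$ consists of the circle $\Gamma=\{q=0\}$ and the origin. At the origin, $q=1$ and $D^2q$ has the eigenvalue $-4$. Choose a smooth $\chi$ supported in $\{q<1/2\}$ and equal to $1$ near $\Gamma$. Define

$$h_0(\xi)=-\tfrac12\chi(\xi)\langle A\xi,\xi\rangle,\qquad h_j=h_0-j(2-q)_+^3. \tag{3.3}$$

Suppose that, for every $j\ge1$, some $\xi^j$ satisfies (3.1) with $h=h_j$. On $\{q\ge2\}$ we have $\nabla h_j=0$ and $A\xi\ne0$, so $q(\xi^j)<2$. Pass to a subsequence with $\xi^j\to\xi$, and put $\mu_j=3j(2-q(\xi^j))^2$. At $\xi^j$,

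$$A\xi^j+\nabla h_0+\mu_j\nabla q=0, \tag{3.4}$$

$$\mu_j\Big(D^2q-\frac{2}{2-q}\nabla q\,\nabla q^{T}\Big)\succeq-CI, \tag{3.5}$$

with $C$ independent of $j$.

If $q(\xi)=2$, then $\nabla q(\xi)\neq0$, and (3.4) gives $\mu_j\to|A\xi|/|\nabla q(\xi)|>0$. This contradicts (3.5) in the direction of $\nabla q$.

Hence $q(\xi)<2$ and $\mu_j\to\infty$. By (3.4), $\nabla q(\xi)=0$, and by (3.5), $D^2q(\xi)\succeq0$. Thus $\xi\in\Gamma$. For large $j$, the first two terms of (3.4) add up to $\frac12(A-A^T)\xi^j$. Take the scalar product of (3.4) with $(-\xi^j_2,\xi^j_1,0,\dots,0)$, which is orthogonal to $\nabla q(\xi^j)$. In the limit we obtain $A_{21}-A_{12}=0$, a contradiction. □

Now fix a real $\sigma>2$. Let $\mathcal G$ be the set of vector fields on $\mathbb R^3$ whose supremum norm, Lipschitz constant and $C^{\sigma-1}$ norm are all at most $1$.

**Lemma 3.2.** *There is $K>0$, depending only on $\sigma$, with the following property. Let $n=3$, $f\in\mathcal A_0^\infty$, and let $p$ satisfy $\langle F(p),\operatorname{curl}F(p)\rangle\ne0$. Let $2<r<\sigma$ and $\delta>0$, and let $\mathcal U$ be a neighborhood of $0$ in $\mathcal A_0^r$. Then there are a nonempty finite set $Y\subset B(p,\delta)$ and a smooth $g\in\mathcal U$ such that*

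(i) *$g(x,\cdot)=0$ for $x\notin B(p,\delta)$;*

(ii) *for every $x\in Y$, there is $y\in Y$ with $(f+g)(x,y)<0$;*

(iii) *for every $G\in\mathcal G$, there is $x\in Y$ with $\langle G(x),y-x\rangle\ge-K|y-x|^2$ for all $y\in Y$.*

*Proof.* We first construct a curve depending only on $\sigma$. Fix an integer $k\ge\sigma$, and put $T=k+1$. The arc

$$a(t)=t-\frac{\sin2\pi t}{2\pi},\qquad b(t)=\sin\pi t,\qquad 0\le t\le k, \tag{3.6}$$

is simple and regular. Extend it to a smooth regular simple closed curve $(a,b)$ of period $T$, oriented clockwise, whose enclosed area $\Lambda$ satisfies $2\Lambda>\int_0^ka'(3+2b)\,dt$.

The expression $(1-\cos2\pi t)(3+2\sin\pi t)$ is nonnegative on $\mathbb R$. Hence there is a smooth $T$-periodic $\theta\ge0$ which equals $a'(3+2b)$ on $[0,k]$ and has $\int_0^T\theta\,dt=2\Lambda$. Define $c$ by

$$c(0)=0,\qquad c'+ab'-ba'=-\theta. \tag{3.7}$$

By Green's formula, $c$ is $T$-periodic. Moreover,

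$$c=-3a-ab\quad\text{on }[0,k]. \tag{3.8}$$

Let $V$ be the linear span of $a,b,c,a^2,ab,b^2$.

Below, $C$ and $C_0$ denote positive constants depending only on $a,b,c$. Constants in $O(\cdot)$ may depend on the data of the lemma, but not on $G\in\mathcal G$ or on the parameter $\rho>0$. We take $\rho$ sufficiently small, independently of $G$.

The form $\alpha=\langle F(x),dx\rangle$ satisfies $\alpha\wedge d\alpha\neq0$ at $p$. By Darboux's theorem for such forms [10, Theorem 2.5.1], there is a smooth local diffeomorphism $\Psi$ with $\Psi(0)=p$ and

$$\Psi^*\alpha=\lambda(dz_3+z_1dz_2-z_2dz_1), \tag{3.9}$$

where $\lambda>0$ is constant. Precomposition with $(z',z_3)\mapsto(Lz',(\det L)z_3)$, where $\det L>0$, only changes $\lambda$. We may therefore assume that $E_1=\partial_1\Psi(0)$ and $E_2=\partial_2\Psi(0)$ are orthonormal. Both are orthogonal to $F(p)$. Put

$$\zeta=aE_1+bE_2,\qquad\gamma=\Psi(\rho a,\rho b,\rho^2c). \tag{3.10}$$

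By (3.7) and (3.9),

$$\langle F(\gamma),\gamma'\rangle=-\lambda\rho^2\theta\le0. \tag{3.11}$$

Taylor's formula gives

$$\gamma=p+\rho\zeta+\rho^2P+O(\rho^3)\quad\text{in }C^2, \tag{3.12}$$

where $P$ is independent of $\rho$ and has components in $V$. Consequently,

$$|\gamma-p|+|\gamma'|+|\gamma''|\le C\rho,\qquad |\gamma(s)-\gamma(t)|\ge C^{-1}\rho|s-t|\quad\text{for }|s-t|\le T/2. \tag{3.13}$$

Fix $r<r_1<r_2<\sigma$, and set

$$\tau=T/\lceil\rho^{2-r_2}\rceil,\qquad Y=\gamma(\tau\mathbb Z). \tag{3.14}$$

Thus $\tau$ is comparable to $\rho^{r_2-2}$. Choose a smooth vector field $\Xi$ with $\Xi(\zeta(t))=\zeta'(t)$, and a smooth compactly supported $\chi$ equal to $1$ near the curve $\zeta$. Define

$$\omega(x,y)=\chi(x)\chi(y)\langle\Xi(x),y-x\rangle,\qquad g(x,y)=-\rho^{r_1}\omega\Big(\frac{x-p}\rho,\frac{y-p}\rho\Big). \tag{3.15}$$

The $C^r$ norm of $g$ is $O(\rho^{r_1-r})$. For small $\rho$, we have $g\in\mathcal U$, $Y\subset B(p,\delta)$, and (i).

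To prove (ii), consider $s\mapsto(f+g)(\gamma(t),\gamma(s))$. It vanishes at $s=t$. By (3.11) and (3.15), its derivative there is at most $-C^{-1}\rho^{r_1}$. Its second derivative is $O(\rho^2)$, because $\nabla_yf(\gamma(t),\gamma(s))=F(p)+O(\rho)$ and $\langle F(p),\zeta''\rangle=0$. Therefore

$$(f+g)(\gamma(t),\gamma(t+\tau))\le\tau\big(-C^{-1}\rho^{r_1}+O(\rho^{r_2})\big)<0. \tag{3.16}$$

To prove (iii), let $G\in\mathcal G$ and put

$$u(t)=\rho^{-2}\int_0^t\langle G(\gamma(s)),\gamma'(s)\rangle\,ds. \tag{3.17}$$

By (3.13),

$$\langle G(\gamma(t)),\gamma(s)-\gamma(t)\rangle\ge\rho^2\big(u(s)-u(t)-C|s-t|^2\big). \tag{3.18}$$

In view of (3.13) and (3.18), it suffices to find $t\in\tau\mathbb Z$ such that

$$u(s)\ge u(t)-C|s-t|^2\quad\text{for all } s\in\tau\mathbb Z\text{ with }|s-t|\le T/2. \tag{3.19}$$

Write $u=v+w$, where $v=\langle G(p),\rho^{-1}\zeta+P\rangle\in V$. By (3.12),

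$$w'=\rho^{-2}\langle G(\gamma)-G(p),\gamma'\rangle+O(\rho)\quad\text{in }C^1. \tag{3.20}$$

Hence $|w'|,|w''|\le C_0$. Let $\Omega$ be the oscillation of $v$ on $\tau\mathbb Z$. Since $V$ is finite-dimensional,
$$\|v'\|_\infty+\|v''\|_\infty\le C\operatorname{osc}v\le C(\Omega+2\tau\|v'\|_\infty).$$
For small $\rho$, this yields

$$\|v'\|_\infty+\|v''\|_\infty\le C\Omega. \tag{3.21}$$

Assume first that $\Omega\ge2C_0T$. Let $t_0$ maximize $v$ on $\tau\mathbb Z$, and let $t$ minimize $u$ on $\tau\mathbb Z\cap[t_0,t_0+T]$. Then

$$v(t)\le\min_{\tau\mathbb Z}v+C_0T\le v(t_0)-\Omega/2. \tag{3.22}$$

By (3.21) and periodicity, $t$ is at distance at least $C^{-1}$ from both ends of the interval. Inequality (3.19) is immediate for $s$ in the interval. For any other $s$ in (3.19), we have $|s-t|\ge C^{-1}$, and one of $s\pm T$ is a grid point of the interval. Hence $u(s)\ge u(t)-C_0T$, and (3.19) follows.

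Assume now that $\Omega<2C_0T$. Then $|u''|\le C$. The function

$$\psi(z)=\big\langle G(\Psi(z)),D\Psi(z)(0,1,-z_1)\big\rangle \tag{3.23}$$

has $C^{\sigma-1}$ norm $O(1)$ on a fixed ball around $0$. Put $z_\rho=(\rho,0,-3\rho^2)$. By (3.6) and (3.8), at an integer $i\in[0,k]$ the curve $(\rho a,\rho b,\rho^2c)$ has position $iz_\rho$ and velocity $(-1)^i\pi\rho(0,1,-i\rho)$. Thus

$$2^{-k}\sum_{i=0}^k\binom ki u'(i)=\frac{\pi}{2^k\rho}\sum_{i=0}^k(-1)^i\binom ki\psi(iz_\rho)=O(\rho^{\sigma-2}). \tag{3.24}$$

The last estimate holds because a difference of order $k\ge\sigma-1$ of $\psi$ with step $z_\rho$ is $O(|z_\rho|^{\sigma-1})$.

The left side of (3.24) is an average of values of $u'$, so it equals $u'(t^*)$ for some $t^*$. Since $r_2<\sigma$, we have $|u'(t^*)|\le\tau$ for small $\rho$. A grid point $t$ nearest to $t^*$ satisfies $|u'(t)|\le C\tau$. Every other grid point $s$ has $|s-t|\ge\tau$, so Taylor's formula gives (3.19). □

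## 4. Proof of Theorem 1.1

Let $p$ be a vertex, with $v$ and $\delta$ as in (1.2). The function

$$f(x,y)=\langle v,y-x\rangle+\delta^{-1}(|v|+1)|y-x|^2 \tag{4.1}$$

satisfies $f(p,y)\ge|y-p|$ on $X$. Every $g$ near $0$ in $\mathcal A_0^r$ satisfies $|g(p,y)|\le|y-p|$ on $X$, and then $p\in S(f+g)$. Thus vertices are persistent.

By Lemma 2.1, it remains to show that a compact set $D\subset X$ contains a vertex whenever $\mathcal S(D)$ has nonempty interior. Indeed, if $X$ has at most one vertex, this shows that no other point is persistent.

Choose a smooth $f$ in that interior, and fix $s\in(r,2)$. There is $\eta>0$ such that

$$f_a(x,y)=f(x,y)-\eta|y-x|^s+\langle a,y-x\rangle \tag{4.2}$$

belongs to $\mathcal S(D)$ for all $a\in B(0,\eta)$. The smooth function $f(x,y)+f(y,x)$ vanishes on the diagonal together with its gradient. It is therefore at most $C|x-y|^2$ on $X\times X$. For $x\in S(f_a)$ and $x'\in S(f_{a'})$, we obtain

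$$0\le f_a(x,x')+f_{a'}(x',x)\le C|x-x'|^2-2\eta|x-x'|^s+|a-a'|\,|x-x'|. \tag{4.3}$$

Choose $\delta>0$ with $C\delta^{2-s}\le\eta$. If $|x-x'|\le\delta$, then (4.3) gives

$$|x-x'|\le\big(\eta^{-1}|a-a'|\big)^{1/(s-1)}. \tag{4.4}$$

Write $D$ as a finite union of compact sets $D_i$ of diameter at most $\delta$. The closed sets $\{a:f_a\in\mathcal S(D_i)\}$ cover $B(0,\eta)$, so one of them contains a ball $B(a_0,t)$ with $t>0$.

For $a$ in this ball, (4.4) shows that $f_a$ has exactly one solution $x(a)$ in $D_i$. It also shows that $x(\cdot)$ is Hölder continuous with exponent $1/(s-1)>1$. Hence $x(\cdot)$ is a constant $p\in D$.

Given $y\in X\setminus\{p\}$, take $a=a_0-t(y-p)/|y-p|$. The inequality $f_a(p,y)\ge0$ becomes

$$f_{a_0}(p,y)\ge t|y-p|. \tag{4.5}$$

Since $f_{a_0}(p,\cdot)$ is differentiable and vanishes at $p$, condition (1.2) holds on a small ball with $v=2t^{-1}\nabla_yf_{a_0}(p,p)$. So $p$ is a vertex. □

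## 5. Proof of Theorem 1.2

By Lemma 2.1 and (2.4), it suffices to find two $2$-persistent points in each case.

Multiplying a perturbation $g$ by a fixed cutoff equal to $1$ on $X\times X$ does not affect (P). We may thus consider perturbations $g\in\mathcal A_0^2$ with $\|g\|_{C^2(\mathbb R^{2n})}\le\eta$, where $\eta$ is small. In this section, $C$ is independent of $g$ and $\eta$. The field $G(x)=\nabla_yg(x,x)$ satisfies

$$\|G\|_{C^1}\le C\eta,\qquad g(x,y)\ge\langle G(x),y-x\rangle-C\eta|y-x|^2. \tag{5.1}$$

*Case* (i). For $n=1$, both $\min X$ and $\max X$ are vertices. Let $n=2$, and choose $p,q\in X$ with $|p-q|=\operatorname{diam}X$. Then $2\langle q-p,y-p\rangle\ge|y-p|^2$ on $X$. After a rigid motion, $p=0$ is the unique minimizer of the second coordinate on $X$. Consider

$$f(x,y)=y_2-x_2+|y-x|^2+g(x,y), \tag{5.2}$$

for which $F=(0,1)+G$.

The function $\kappa=-F_1/F_2$ has $C^1$ norm at most $C\eta$. Through every $y\in\mathbb R^2$ passes the graph of a unique global solution $\phi_y$ of $\phi'(t)=\kappa(t,\phi(t))$, and $|\phi_y'|,|\phi_y''|\le C\eta$. The function $w(y)=\phi_y(0)$ is continuous, and $|w(y)-y_2|\le C\eta$ on $X$.

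Let $x$ minimize $w$ on $X$. Then $x_2\le C\eta$, so $x$ lies in any prescribed neighborhood of $p$ once $\eta$ is small. Distinct solution graphs do not meet. Hence, for every $y\in X$,

$$y_2=\phi_y(y_1)\ge\phi_x(y_1)\ge x_2+\kappa(x)(y_1-x_1)-C\eta|y-x|^2. \tag{5.3}$$

Multiplying by $F_2(x)\in(0,2)$ gives $\langle F(x),y-x\rangle\ge-C\eta|y-x|^2$. By (5.1) and (5.2), $x\in S(f)$ for small $\eta$. Thus $p$ is persistent, and by symmetry so is $q$.

*Case* (ii). Let $p$ be any point of the submanifold, and let $\phi$ be a regular $C^{1,1}$ local parametrization with $\phi(0)=p$. The Hessian of $|\phi(t)-p|^2$ equals $2D\phi^TD\phi+O(|t|)$ almost everywhere. It is therefore uniformly positive definite on a sufficiently small closed ball $Q$ around $0$. Put

$$f(x,y)=|y-p|^2-|x-p|^2+g(x,y). \tag{5.4}$$

For small $\eta$ and every $x\in X$, all minimizers of $f(x,\cdot)$ on $X$ lie in $\phi(Q)$, and $f(x,\phi(\cdot))$ is strictly convex on $Q$. The minimizer is thus unique and depends continuously on $x$. Brouwer's theorem gives a fixed point of this map in $\phi(Q)$, which solves (P). Since $Q$ may be arbitrarily small, $p$ is persistent.

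*Case* (iii). Let $p$ be any point of the curve. Parametrize a compact neighborhood of $p$ in $X$ by arc length, so that $\gamma(0)=p$ and $|\gamma(s)-\gamma(t)|\ge|s-t|/2$. Let $f$ be the function (5.4) plus $|y-x|^2$. Let $t$ minimize

$$u(t)=|\gamma(t)-p|^2+\int_0^t\langle G(\gamma(s)),\gamma'(s)\rangle\,ds, \tag{5.5}$$

and put $x=\gamma(t)$. Then $|x-p|^2\le C\eta$. For $y=\gamma(s)$ and small $\eta$, (5.1) gives

$$f(x,y)\ge u(s)-u(t)+(1-C\eta)|y-x|^2\ge0. \tag{5.6}$$

The remaining points $y\in X$ are bounded away from $p$, so they satisfy $f(x,y)>0$ for small $\eta$. Thus $p$ is persistent. □

## 6. Proof of Theorem 1.3

Let $\{\mathcal V_j\}$ be a countable base of nonempty open sets in $\mathcal A_0^\infty$. Let $\mathcal E_j$ consist of those $e\in\mathcal E$ for which some $f\in\mathcal V_j$ satisfies

$$\max_{t\in M}\min_{s\in M}f(e(t),e(s))<0. \tag{6.1}$$

This inequality says that $f$ has no solution on $e(M)$. Each $\mathcal E_j$ is open. If $e\in\bigcap_j\mathcal E_j$, then $e(M)$ has (W$_r$) for all $r$, by Lemma 2.1 and (2.4). It remains to prove that $\mathcal E_j$ is dense.

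Smooth embeddings are dense in $\mathcal E$. Fix such an embedding $e$ and some $f\in\mathcal V_j$. Consider the one-form $\beta=e^*\langle F(x),dx\rangle$ on $M$.

First add a small constant vector $a$ to $F$. Since $a\mapsto De(t)^Ta$ is onto, parametric transversality [11, Chapter 3] shows that, for almost every $a$, all zeros of $\beta$ are nondegenerate. They are then finite in number. Since $m<n$, for almost every $a$ the new field $F$ also has no zero on $e(M)$.

Near a zero of $\beta$, take coordinates $t\in\mathbb R^m$ centered there, and put $p=e(0)$. Then

$$De(t)^TF(e(t))=At+O(|t|^2), \tag{6.2}$$

with $A$ invertible. If $A$ is symmetric, add $\chi(x)L(x-p)$ to $F$. Here $\chi$ is a cutoff equal to $1$ near $p$ and to $0$ near the images of the other zeros, and $L$ is a small skew matrix with $De(0)^TL\,De(0)\ne0$. Such a matrix exists because $m\ge2$. By nondegeneracy, this creates no new zeros. We may thus assume that $f\in\mathcal V_j$ and that, at every zero, $F(p)\neq0$ and $A$ is invertible and nonsymmetric.

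Let $H$ be the Hessian of $f(p,e(\cdot))$ at $0$, and take $h$ from Lemma 3.1. Let $Q$ be a closed ball around $0$ containing its support. Define

$$e_\rho(t)=e(t)+\rho^2h(t/\rho)\frac{F(p)}{|F(p)|^2}. \tag{6.3}$$

Make this change near each zero, and leave $e$ unchanged elsewhere. As $\rho\to0$, the maps $e_\rho$ are bounded in $C^2$ and converge uniformly to $e$. Hence $e_\rho\to e$ in $\mathcal E$.

Suppose that $e_\rho(t)$ solves (P) on $e_\rho(M)$. Then $s\mapsto f(e_\rho(t),e_\rho(s))$ has zero gradient and a positive semidefinite Hessian at $s=t$. Outside the sets $\rho Q$, this gradient is $\beta(t)\neq0$. Therefore $t=\rho\xi$ with $\xi\in Q$ in one of the finitely many charts. By (6.2) and (6.3), the gradient and Hessian are

$$\rho\big(A\xi+\nabla h(\xi)\big)+O(\rho^2)\qquad\text{and}\qquad H+D^2h(\xi)+O(\rho), \tag{6.4}$$

uniformly in $\xi\in Q$. If solutions existed along a sequence $\rho\to0$, a cluster point of the corresponding $\xi$ in one chart would satisfy (3.1). This is impossible, so $e_\rho\in\mathcal E_j$ for small $\rho$. □

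## 7. Proof of Theorem 1.4

Let $K$ be given by Lemma 3.2. Choose a sequence $\{f_j\}$ all of whose tails are dense in $\mathcal A_0^\infty$, and numbers $2<s_1<s_2<\cdots$ tending to $\sigma$. Fix a translation-invariant metric on each $\mathcal A_0^{s_i}$.

We construct finite sets $X_j$ and numbers $\delta_j>0$ such that the balls $B(x,\delta_j)$, $x\in X_j$, are disjoint. Let $X_0$ consist of two points at distance $1$, and let $\delta_0=1/10$.

Suppose that $X_{j-1}$ and $\delta_{j-1}$ are given. Add to $f_j$ a term $\langle a+Lx,y-x\rangle$, where $a$ is a vector and $L$ is a matrix. At each point, the resulting value of $\langle F,\operatorname{curl}F\rangle$ is a nonzero polynomial in $(a,L)$. It can therefore be made nonzero throughout $X_{j-1}$ with arbitrarily small $(a,L)$.

Apply Lemma 3.2 to the resulting function at every $p\in X_{j-1}$, with $r=s_j$ and $\delta=\delta_{j-1}/2$. Denote the finite sets obtained by $Y(p)$, and their union by $X_j$. Adding all the perturbations gives a smooth function $\tilde f_j$. We can arrange that $\tilde f_j$ is within $1/j$ of $f_j$ in each of $\mathcal A_0^{s_1},\dots,\mathcal A_0^{s_j}$.

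By parts (i) and (ii) of the lemma, $\tilde f_j$ has no solution on $X_j$. Choose $0<\delta_j\le\delta_{j-1}/2$ so small that the following properties hold.

(Q1) $\delta_j\le|x-y|^2/10$ for all distinct $x,y\in X_j$.

(Q2) For every $x\in X_j$, there is $y\in X_j$ with $\tilde f_j<0$ on $B(x,\delta_j)\times B(y,\delta_j)$.

The new balls are disjoint, and $B(x,\delta_j)\subset B(p,\delta_{j-1})$ for $x\in Y(p)$. Hence the compact set

$$X=\bigcap_{j\ge0}\ \bigcup_{x\in X_j}B(x,\delta_j) \tag{7.1}$$

meets every ball of the construction. By (Q2), no $\tilde f_j$ has a solution on $X$. These functions are dense in $\mathcal A_0^r$ for each $r<\sigma$. By Lemma 2.1, $X$ has (W$_r$) for all such $r$.

We now show that (W$_\sigma$) fails. Let $G\in\mathcal G$ and $x_0\in X_0$. Choose $x_j\in Y(x_{j-1})$ successively by Lemma 3.2(iii). The limit $x$ lies in $X$ and in every $B(x_j,\delta_j)$. We claim that

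$$\langle G(x),y-x\rangle\ge-4(K+1)|y-x|^2\quad\forall y\in X. \tag{7.2}$$

For $y\ne x$, let $j$ be the first index such that $y\in B(y_j,\delta_j)$ with $y_j\in X_j\setminus\{x_j\}$. If $j=0$, then $|y-x|\ge1/2$, and (7.2) follows from $|G|\le1$. Otherwise $y_j\in Y(x_{j-1})$, and $\ell=|y_j-x_j|\le1$. By (Q1), $|y-x|\ge\ell/2$ and

$$\langle G(x),y-x\rangle\ge\langle G(x_j),y_j-x_j\rangle-3\delta_j\ge-(K+1)\ell^2. \tag{7.3}$$

This proves (7.2). The two choices of $x_0$ give two distinct points with this property.

Finally, let $g$ be sufficiently close to $0$ in $\mathcal A_0^\sigma$. After multiplication by a fixed cutoff equal to $1$ on $X\times X$, the field $G(x)=\nabla_yg(x,x)$ belongs to $\mathcal G$, and

$$g(x,y)\ge\langle G(x),y-x\rangle-|y-x|^2. \tag{7.4}$$

By (7.2) and (7.4), the problem with bifunction $(4K+5)|y-x|^2+g(x,y)$ has at least two solutions. These problems form a neighborhood of $(4K+5)|y-x|^2$, so (W$_\sigma$) fails. By (2.4), (W$_r$) fails for all $r\ge\sigma$. □
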